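\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}

\title{Sharp rates for deconvolution in white noise when the random blurring function has small Fourier coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

A periodic function is observed in white noise after convolution with a random filter, which is also observed. Willer obtained rates for the minimax $L^\rho$ risk over Besov balls under a tail condition that excludes centred Gaussian filters. We determine this risk up to constants for a larger class of filters, which allows independent Fourier coefficients with an arbitrary distribution near zero. The risk is the sum of the classical rate and of explicit terms depending on that distribution. For a polynomial small ball probability we find the exact exponent at which the regular rate breaks down, and two new regimes below it. We also give an adaptive estimator. Its only loss is a logarithm in the regular rate, and this loss cannot be avoided in general.

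\bigskip

\textit{Keywords:} Adaptive estimation; Deconvolution; Minimax risk; Random operator; Small ball probability; Wavelet decomposition.

\section{Motivations and preliminaries}

\subsection{Random filters in practice}

When a signal travels through a random medium, the response at a given frequency is often a sum of many random contributions, and these may nearly cancel. The simplest model for such fading is a Gaussian filter. Its $l$-th Fourier coefficient has some typical size $l^{-\nu}$, but every large block of frequencies contains much smaller coefficients. Dividing the data by them produces a noise with infinite variance.

The positions of the small coefficients are however unrelated to the signal, which therefore cannot concentrate its energy on them. The aim of this paper is to measure exactly how much is lost at these frequencies.

\subsection{Estimation with deterministic and random operators}

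Wavelet deconvolution with a deterministic filter is well understood when the Fourier coefficients decrease regularly, at least on average over dyadic blocks. Adaptive rates up to logarithms for $L^\rho$ losses are given in \cite{JKPR}, and extensions to functional deconvolution in \cite{PS,PeS}. For the quadratic loss and homogeneous operators, exact adaptive rates are given in \cite{JP}. The main irregular example is the boxcar \cite{JR,KPR}. For this filter Johnstone and Raimondo \cite{JR} found different rates over ellipsoids and over hyperrectangles, with an elbow in the second case.

Our starting point is the paper of Willer \cite{W}, where the filter is random and observed and the risk is averaged over it. He proves that the usual regular and sparse rates hold if the block means of the inverse squared Fourier coefficients have stretched exponential tails. His bounds differ by a logarithmic factor in the critical case. For general random operators, Pathak, Wainwright and Xiao \cite{PWX} characterize the averaged minimax risk when the loss is quadratic and the parameter set is an ellipsoid, a setting in which linear estimators suffice. We know of no result for Besov balls and $L^\rho$ losses that covers the filters described above.

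Sections 2 and 3 describe the model and the estimators. Section 4 states the theorems, Section 5 applies them to several distributions of the filter, and Section 6 contains the proofs.

\section{The model}

As in \cite{W} we observe a real random function $Y\in L^2([0,1])$ and the process
\begin{equation}\label{model}
dX_n(t)=f\star Y(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\quad \varepsilon=\sigma n^{-1/2}.
\end{equation}
Here $\star$ is the periodic convolution, $\sigma>0$ is known, and the Wiener process $W$ is independent of $Y$. The law of $Y$ depends neither on $f$ nor on $n$. We write $f_l$, $Y_l$, $X_l$ for the Fourier coefficients of $f$, $Y$, $dX_n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to constants, for $n$ large enough.

\subsection{The target function}

Let $\Psi_{j,k}$, $j\ge0$, $0\le k<2^j$, be the periodized Meyer wavelets. Together with the constant $1$ they form an orthonormal basis. The $l$-th Fourier coefficient of $\Psi_{j,k}$ is $2^{-j/2}\hat\psi(2\pi l2^{-j})e^{-2\pi ilk2^{-j}}$, where $|\hat\psi|\le1$, and it vanishes unless $2^j/3<|l|<2^{j+2}/3$.

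We set $\theta_{j,k}=2^{j/2}\int_0^1f\Psi_{j,k}$ and $\theta_j=(\theta_{j,k})_k$. A vector $x\in\mathbb R^{2^j}$ is identified with the step function equal to $x_k$ on $I_{j,k}=[k2^{-j},(k+1)2^{-j})$. Thus $\|x\|_\rho^\rho=2^{-j}\sum_k|x_k|^\rho$. We abbreviate $\|x\|_2$ to $\|x\|$. For $1<\rho<\infty$ we have the classical equivalence (see \cite{Meyer})
\begin{equation}\label{LP}
\|f\|_\rho\asymp|f_0|+\Big\|\Big(\sum_{j\ge0}\theta_j^2\Big)^{1/2}\Big\|_\rho .
\end{equation}

\begin{definition}
For $R>0$, $1\le p<\infty$, $1\le q\le\infty$ and $s>1/p$, the Besov ball is
$$M=M(s,p,q,R)=\big\{f:\ |f_0|+\|(2^{js}\|\theta_j\|_p)_{j\ge0}\|_{\ell_q}\le R\big\}.$$
\end{definition}

For $1<\rho<\infty$ we study
$$R_n=\inf_{\hat f_n}\sup_{f\in M}E_f\|\hat f_n-f\|_\rho ,$$
where $\hat f_n$ is any function of $(X_n,Y)$, and the expectation is over both $W$ and $Y$.

\subsection{The filter}

Fix $\nu\ge0$, and set $\nu'=\nu+1/2$ and $r=\max(2,\rho)$. The conditions of \cite{W} are, uniformly in $j\ge0$ and $t\ge0$,
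\begin{align*}
C_{low}:&\quad 2^{-j}\sum_{2^j\le l<2^{j+1}}E|Y_l|^2\lesssim2^{-2\nu j},\\
C_{up}:&\quad P\Big(\sum_{0\le l<2^{j+1}}|Y_l|^{-2}\ge t2^{2\nu'j}\Big)\lesssim e^{-ct^\alpha}\quad\mbox{for some }c,\alpha>0 .
\end{align*}
Our conditions involve a random variable $T$ with values in $[0,\infty]$. We assume only that $P(T<\infty)>0$. The auxiliary variables below may be defined on an extension of the probability space.

\medskip\noindent
$C_{low}(T)$: \textit{$C_{low}$ holds, and there are $c>0$ and independent copies $T_l$ of $T$ such that $|Y_l|^{-1}\ge c\,l^\nu T_l$ for all $l\ge1$.}

\medskip\noindent
$C_{up}(T)$: \textit{there are independent copies $T_l$ of $T$, and a sequence of nonnegative variables $(B_l)$ independent of $(T_l)$, such that for all $l\ge1$ and $j\ge0$}
$$|Y_l|^{-1}\le B_l+l^\nu T_l,\qquad E\Big(\sum_{1\le l<2^{j+1}}B_l^2\Big)^{r/2}\lesssim2^{r\nu'j}.$$

The $B_l$ may be arbitrarily dependent. Two cases should be kept in mind.
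\begin{itemize}
\item If $T=0$, then $C_{low}(0)$ is $C_{low}$, and $C_{up}$ implies $C_{up}(0)$ with $B_l=|Y_l|^{-1}$. The exponential tail is replaced by a single moment.
\item If $|Y_l|=l^{-\nu}\xi_l$ with $\xi_l\geq 0$ i.i.d.\ and $0<E\xi_1^2<\infty$, then both conditions hold with $T=1/\xi_1$ and $B=0$. Nothing is required of the law of $\xi_1$ near zero.
\end{itemize}

\section{Adaptive estimators}

The estimator is built under $C_{up}(T)$ and uses the joint law of $(Y,(B_l),(T_l))$. At each resolution level, a pilot estimate is computed from frequencies where the filter is not small. The size of its residual then decides which other frequencies are worth inverting, and these are reweighted to compensate for the discarded ones.

Several ingredients are borrowed. The weights are those of Horvitz and Thompson \cite{HT}. The pilot is a form of iterative hard thresholding \cite{BD} with fresh frequencies at each step, as in the golfing scheme \cite{Gross} and in sparse Fourier algorithms \cite{NSW}. Thresholds proportional to $\sqrt{j-j_0}$ go back to \cite{DJ} and are also used in \cite{W}.

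We describe a randomized estimator. Averaging it over the auxiliary randomness gives a function of $(X_n,Y)$ whose risk is no larger, by convexity. In particular we may treat $(B_l)$ and $(T_l)$ as observed, by drawing them from their conditional law given $Y$. In the two cases above they are simply functions of $Y$.

Fix $x_0\ge1$ such that $\kappa=P(T\le x_0)^2>0$. The tuning parameters are an integer $j_0\ge0$ and a constant $\eta\ge1$, large enough in terms of $\kappa,\rho,\nu$. Consider a level $j$, put $N=2^j$, and drop the index $j$.

\bigskip\noindent\textit{Step 1: reduction.}
For $0\le m\le N/2$ let $\mathcal V_m\subset\mathbb R^N$ be spanned by $(\cos(2\pi mk/N))_k$ and $(\sin(2\pi mk/N))_k$, and let $P_m$ be the orthogonal projection on it. There are between $N/2$ and $N$ such spaces, their orthogonal sum is $\mathbb R^N$, and
\begin{equation}\label{flat}
\|x\|_\infty\le\sqrt2\,\|x\|\qquad\mbox{for }x\in\mathcal V_m .
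\end{equation}
Let $\Lambda_m$ be the set of integers $l\in(N/3,4N/3)$ with $l\equiv\pm m$ modulo $N$. These sets are disjoint and have one or two elements. Let $S_m$ be the maximum of the $T_l$, $l\in\Lambda_m$, together with a new independent copy of $T$ if $\Lambda_m$ has one element. Set
$$d_m=2\varepsilon\big(\max_{l\in\Lambda_m}B_l+(2N)^\nu x_0\big),\qquad Z_m=2\varepsilon(2N)^\nu S_mI\{S_m>x_0\},$$
$$v^2=\sum_md_m^2,\qquad\lambda=\eta v\sqrt{1+(j-j_0)_+}.$$
The $Z_m$ are i.i.d., independent of $B$, and $P(Z_m=0)=\kappa$.

We have $\theta_k=\sum_lf_l\overline{\hat\psi(2\pi l/N)}e^{2\pi ilk/N}$. Hence $f\mapsto P_m\theta$, which is a contraction for the $L^2$ norms, involves only the $f_l$ with $|l|\in\Lambda_m$. If $Z_m<\infty$, replace these $f_l$ by $X_l/Y_l$. Given $Y$ and the auxiliary variables, this yields independent Gaussian vectors in the spaces $\mathcal V_m$. Their means are $P_m\theta$, and their covariances are at most $\varepsilon^2\max_{\Lambda_m}|Y_l|^{-2}\le d_m^2+Z_m^2$ times the identity. Adding independent Gaussian noise, we obtain data distributed as
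\begin{equation}\label{reduced}
y_m=P_m\theta+d_mz_m+Z_mz'_m .
\end{equation}
Here the $z_m,z_m'$ are standard Gaussian vectors of $(\mathcal V_m,\|\cdot\|)$, independent of each other and of $B$ and $(Z_m)$. Indices with $Z_m=\infty$ will always get weight zero.

\bigskip\noindent\textit{Step 2: pilot.}
Give each $m$, independently, a label $L_m$. If $Z_m>0$ then $L_m=0$. If $Z_m=0$ then $L_m=i$ with probability $2^{-i-1}$, $i\ge0$. Start from $x^{(j+1)}=0$. For $i=j+1,j,\dots,2$ form
$$u^{(i)}=x^{(i)}+\sum_mw_m^{(i)}(y_m-P_mx^{(i)}),\qquad w_m^{(i)}=I\{L_m>i\}+\frac{I\{L_m=i\}}{P(L_m=i\mid L_m\le i)} .$$
Soft threshold the coordinates of $u^{(i)}$ at $2^i\lambda$, keep the $\lfloor2^{-8i}N\rfloor$ largest in absolute value, and set the others to zero. This defines $x^{(i-1)}$. The pilot is $x=x^{(1)}$.

\bigskip\noindent\textit{Step 3: correction.}
The indices with label $1$ determine the cutoff
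$$\tau=\Big(4\kappa^{-1/2}\Big(\sum_{L_m=1}\|y_m-P_mx\|^2\Big)^{1/2}-\lambda\Big)_+ .$$
Let $F(t)=P(\sqrt NZ_m\le t\mid L_m=0)$, so that $F(t)\ge\kappa/2$ for $t\ge0$. Put $w_m=1$ if $L_m\ge1$, and $w_m=I\{\sqrt NZ_m\le\tau\}/F(\tau)$ if $L_m=0$. A few large components of the residual may be missed by $\tau$. To catch them we set
$$\tilde h_m=I\{Z_m\le1\}\Big(1-\frac{\varrho_m}{\|y_m-P_mx\|}\Big)_+(y_m-P_mx),\qquad\varrho_m=\tau+2\lambda+\sqrt NZ_m .$$
Then $\hat\theta$ is obtained by soft thresholding at $\lambda$ the coordinates of
$$u=x+\sum_m\big[w_m(y_m-P_mx)+(1-w_m)\tilde h_m\big].$$

Finally we define
\begin{equation}\label{est}
\hat f_n^{\,j_0}=\frac{X_0}{Y_0}I\{\sqrt n|Y_0|\ge1\}+\sum_{j:\,2^j\le n}\sum_k2^{-j/2}\hat\theta_{j,k}\Psi_{j,k}.
\end{equation}
With $j_0=0$ this estimator does not depend on $s,p,q,R$.

\section{Main results}

Let $\Delta=ps-\nu'(\rho-p)$. The regular, critical and sparse cases correspond to $\Delta>0$, $\Delta=0$ and $\Delta<0$. Set
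$$r_n=n^{-\frac s{2s+2\nu+1}},\qquad s_n=\Big(\frac{\log n}n\Big)^{\frac{s-1/p+1/\rho}{2s+2\nu+1-2/p}},\qquad
c_n=\begin{cases}r_n&\mbox{if }\Delta>0,\\ s_n(\log n)^{\frac1\rho(1-\frac pq)_+}&\mbox{if }\Delta=0,\\ s_n&\mbox{if }\Delta<0.\end{cases}$$
The effect of the small Fourier coefficients is measured by
$$D_n=\sup_{b\ge0,\ \|b\|_{\ell_q}\le1}E\Big(\sum_{j\ge0}\ \sum_{2^j\le l<2^{j+1}}\min\big(b_j2^{-j(s+1/2)},\,n^{-1/2}2^{\nu j}T_l\big)^2\Big)^{1/2},$$
and that of the zero frequency by $D_n^0=E\min(1,n^{-1/2}|Y_0|^{-1})$.

\begin{theorem}
Under $C_{low}(T)$, $\quad R_n\gtrsim c_n+D_n+D_n^0$.
\end{theorem}

\begin{theorem}
Under $C_{up}(T)$, $\quad R_n\lesssim c_n+D_n+D_n^0$. This bound is achieved by \eqref{est} with $j_0=\lfloor\log_2n/(2s+2\nu+1)\rfloor$.
\end{theorem}

\begin{theorem}
Under $C_{up}(T)$, the estimator \eqref{est} with $j_0=0$ satisfies
$$\sup_{f\in M}E_f\|\hat f_n^{\,0}-f\|_\rho\lesssim D_n+D_n^0+\begin{cases}(\log n/n)^{\frac s{2s+2\nu+1}}&\mbox{in the regular case,}\\ c_n&\mbox{in the critical and sparse cases.}\end{cases}$$
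\end{theorem}

Under both conditions the first two theorems match for all values of the parameters and all laws of $T$. The term $D_n$ depends neither on $p$ nor on $\rho$. Thus the small Fourier coefficients do not interact with the spatial inhomogeneity of the target.

Under $C_{up}$ we can take $T=0$, so that $D_n=0$, and we have $D_n^0\lesssim n^{-1/2}$. The rates of the three theorems of \cite{W} follow, and even in this case they are improved in two ways. First, the critical exponent of $\log n$ was located in \cite{W} between $0$ and $(1-\frac p{\rho q})_+$. It equals $\frac1\rho(1-\frac pq)_+$. (For critical logarithms in the direct model see \cite{DJKP}.) Secondly, the adaptive rates of \cite{W} contain $(\log n)^{1+1/\alpha}$ in place of $\log n$ and require $q\le p$ in the critical case.

The logarithm that remains in Theorem 3 is necessary at this level of generality. The reason is the same as in pointwise estimation \cite{Lepski,BL}.

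\begin{proposition}\label{price}
Let $\nu>1/2$. There is a filter satisfying $C_{low}$ and $C_{up}$ with the following property. Any estimator whose risk at $f=0$ is $O(n^{-c}r_n)$, for some $c>0$, has maximal risk $\gtrsim(\log n/n)^{s/(2s+2\nu+1)}$ over $M$.
\end{proposition}

\section{Examples}

\subsection{Distribution of the filter}

Let $\nu>1/2$ and $|Y_l|=l^{-\nu}\xi_l$ for $l\ge1$, where the $\xi_l$ are i.i.d., $E\xi_1^2<\infty$, and for some $\beta>0$
\begin{equation}\label{ball}
P(\xi_1<t)\asymp t^\beta,\qquad0<t\le1 .
\end{equation}
Let $Y_0$ be a nonzero constant or a nondegenerate Gaussian variable. Then $D_n^0\lesssim n^{-1/2}\log n$ is negligible, and $R_n\asymp c_n+D_n$ with $T=1/\xi_1$.

With independent standard Gaussian $g_l,g_l'$, the stationary process
$$Y(t)=g_0+\sum_{l\ge1}l^{-\nu}(g_l\cos2\pi lt+g_l'\sin2\pi lt)$$
has $\beta=2$. So has the Brownian bridge, with $\nu=1$. Removing the sine terms gives a symmetric Gaussian filter, with $\beta=1$. In all these examples $E|Y_1|^{-2}=\infty$, so $C_{up}$ fails whatever its parameters.

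\subsection{Results}

Introduce the two exponents
$$\beta_0=\frac{2s-1}{2s+2\nu+1}<1,\qquad\beta_1=\frac{4s}{2s+2\nu+1}<2 .$$

\begin{proposition}\label{phases}
Under \eqref{ball},
$$D_n\asymp\begin{cases}
r_n&\mbox{if }\beta>\beta_1,\\
r_n(\log n)^{\frac12(1-\frac{2-\beta}q)_+}&\mbox{if }\beta=\beta_1,\\
n^{-\frac{s+1/2}{2s+2\nu+1+2/\beta}}&\mbox{if }\beta_0<\beta<\beta_1,\\
n^{-\beta/2}(\log n)^{1-\frac{1-\beta}q}&\mbox{if }\beta=\beta_0,\\
n^{-\beta/2}&\mbox{if }\beta<\beta_0 .
\end{cases}$$
\end{proposition}

For the stationary Gaussian filter and the Brownian bridge we therefore have $R_n\asymp c_n$ in all cases, without any logarithmic loss. For the symmetric Gaussian filter, in the regular case, the rate is $r_n$ if $s<\nu+1/2$ and $n^{-(s+1/2)/(2s+2\nu+3)}$ if $s>\nu+1/2$.

These rates cannot in general be obtained by integrating minimax bounds for deterministic filters. Let $R_n(y)$ be the minimax risk when the filter is fixed and equal to $y$.

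\begin{proposition}\label{quenched}
Under \eqref{ball}, $R_n(Y)\gtrsim n^{-s/(2s+2\nu+2/\beta)}$ on an event whose probability is bounded away from zero.
\end{proposition}

For instance, in the regular case with $\beta_1<\beta<2$, this exceeds $R_n\asymp r_n$ by a power of $n$. For $\nu=\beta=1$, the powers of $n$ in Propositions \ref{phases} and \ref{quenched} are those found in \cite{JR} for a badly approximable boxcar and the quadratic loss, over hyperrectangles and over ellipsoids respectively. Averaging over the filter thus makes a Besov ball behave like a hyperrectangle with respect to the small coefficients.

\section{Proofs of the lower and upper bounds}

Unless stated otherwise, $j_1$ and $j_2$ are integers such that
$$2^{j_1(s+\nu')}\asymp n^{1/2},\qquad2^{j_2(s+\nu'-1/p)}\asymp(n/\log n)^{1/2}.$$
Then $r_n\asymp2^{-j_1s}$ and $s_n\asymp2^{-j_2(s-1/p+1/\rho)}$. In the critical case $s_n=(\log n/n)^{(\rho-p)/(2\rho)}$.

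\subsection{Lower bound}

\subsubsection{Regular, sparse and critical cases}

Let $\mathcal J$ be a finite set of levels. For each $j\in\mathcal J$ take $m_j$ groups of $k_j\ge16$ intervals $I_{j,k}$, all the intervals of all the levels being disjoint. Let $\gamma_j>0$ satisfy, for a small constant $c>0$,
\begin{equation}\label{constraints}
\big\|\big(2^{js}\gamma_j(m_j2^{-j})^{1/p}\big)_j\big\|_{\ell_q}\le R,\qquad\gamma_j^2\le c\,n^{-1}2^{2\nu'j}\log k_j .
\end{equation}
We claim that
\begin{equation}\label{fano}
R_n\gtrsim\Omega^{1/\rho},\qquad\mbox{where }\Omega=\sum_{j\in\mathcal J}m_j2^{-j}\gamma_j^\rho .
\end{equation}

Choose one interval in each group, uniformly and independently. Set the corresponding coefficient $\theta_{j,k}$ equal to $\gamma_j$, and all the others to zero. Then $f\in M$. Fix a group and condition on the choices made in the other groups. The Kullback divergence from any of the $k_j$ laws of $(X_n,Y)$ to the law with no coefficient in this group is
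$$\frac{\gamma_j^22^{-j}}{2\varepsilon^2}E\|\Psi_{j,k}\star Y\|_2^2\lesssim n\gamma_j^22^{-2\nu'j}$$
by $C_{low}$. For $c$ small it is at most $\frac14\log k_j$. By Fano's lemma, the largest estimated coefficient of the group is at a wrong position with probability at least $1/2$. In that event some coefficient of the group has an error of at least $\gamma_j/2$.

Let $\Omega'\le\Omega$ be the sum of $2^{-j}\gamma_j^\rho$ over the groups where this happens. By \eqref{LP} and disjointness, $\|\hat f_n-f\|_\rho\gtrsim(\Omega')^{1/\rho}\ge\Omega^{1/\rho-1}\Omega'$. Since $E\Omega'\ge\Omega/2$, we get \eqref{fano}.

Let $c'>0$ be small. The choice $\mathcal J=\{j_1\}$, $k_j=16$, $m_j=2^{j-4}$, $\gamma_j=c'2^{-js}$ gives $R_n\gtrsim r_n$. The choice $\mathcal J=\{j_2\}$, $k_j=2^j$, $m_j=1$, $\gamma_j=c'2^{-j(s-1/p)}$ gives $R_n\gtrsim s_n$. These are the two bounds of \cite{W}.

There remains the critical case with $q>p$. Let $\mathcal J$ be the middle third of $[j_1,j_2]$, so that $|\mathcal J|\asymp\log n$. Put
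$$\bar\gamma_j=2^{\nu'j}\sqrt{\log n/n},\qquad\pi_j=\big(|\mathcal J|^{-1/q}2^{-js}/\bar\gamma_j\big)^p .$$
There is $c''>0$ such that $2^{-j}\le\pi_j\le n^{-2c''}$ on $\mathcal J$. Take $m_j=\lfloor2^j\pi_j\rfloor$, $k_j=\lfloor n^{c''}\rfloor$ and $\gamma_j=c'\bar\gamma_j$. The total length of the intervals is less than $1$, so they can be placed side by side in order of decreasing length. Conditions \eqref{constraints} hold, and $\Delta=0$ gives
$$\Omega\asymp|\mathcal J|^{1-p/q}(\log n/n)^{(\rho-p)/2}\asymp c_n^\rho .$$

\subsubsection{Small Fourier coefficients}

By monotone convergence it suffices to consider finitely supported $b$ in the definition of $D_n$. Put $\alpha_0=c$ and $\alpha_l=cb_j2^{-j(s+1/2)}$ for $2^j\le l<2^{j+1}$. Consider the Gaussian prior
$$f(t)=\alpha_0g_0+\sqrt2\sum_{l\ge1}\alpha_l(g_l\cos2\pi lt+g_l'\sin2\pi lt).$$

We first check that $P(f\notin M)\le1/8$ for a small $c$ not depending on $b$. The covariance matrix of $2^{js}\theta_j$ is at most $(Cc\tilde b_j)^2$ times the identity, where $\tilde b_j=b_{j-2}+b_{j-1}+b_j$ and $b_{-1}=b_{-2}=0$. By Anderson's inequality, $2^{js}\|\theta_j\|_p$ is stochastically smaller than $Cc\tilde b_j\|G_j\|_p$, where $G_j$ has $2^j$ independent standard Gaussian coordinates. If $q<\infty$ we conclude by Markov's inequality, since $E\|G_j\|_p^q\lesssim1$. If $q=\infty$ we use a union bound, since Chebyshev's inequality gives $P(\|G_j\|_p>x)\lesssim2^{-j}x^{-2p}$ for large $x$.

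Given $(X_n,Y)$, the trigonometric coordinates of $f$ are independent and Gaussian, with variances
$$\upsilon_l=(\alpha_l^{-2}+\varepsilon^{-2}|Y_l|^2)^{-1}\ge\tfrac12\min(\alpha_l,\varepsilon/|Y_l|)^2 .$$
Let $f'$ be a second, conditionally independent draw from this posterior. Given $Y$, the process $f-f'$ is centred Gaussian with constant variance $\Sigma^2=2\upsilon_0+4\sum_{l\ge1}\upsilon_l$. Therefore
$$E(\|f-f'\|_1\mid Y)=\sqrt{2/\pi}\,\Sigma,\qquad E(\|f-f'\|_1^2\mid Y)\le\Sigma^2 .$$
Each of $f,f'$ follows the prior given $Y$. So the event $A=\{f\in M,\ f'\in M\}$ satisfies $P(A^c\mid Y)\le1/4$. The triangle inequality, and the Cauchy--Schwarz inequality given $Y$, yield
$$2R_n\ge E\big(\|f-f'\|_1I_A\big)\ge\big(\sqrt{2/\pi}-1/2\big)E\Sigma .$$
Using $C_{low}(T)$ and taking the supremum over $b$, we get $R_n\gtrsim D_n+D_n^0$. Theorem 1 is proved.

\subsubsection{Proofs of Propositions \ref{price} and \ref{quenched}}

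For $2^j\le l<2^{j+1}$ let $g(t)=c'2^{-js}\cos2\pi lt$. This function has at most two nonzero levels, with coefficients $O(c'2^{-js})$. So $g\in M$ for $c'$ small.

For Proposition \ref{price}, take the even deterministic filter with $Y_0=1$, $Y_l=l^{-\nu'}$ if $l$ is a power of $2$, and $Y_l=l^{-\nu}$ for the other $l\ge1$. It satisfies $C_{low}$ and $C_{up}$. Let $l=2^j\asymp(n/\log n)^{1/(2s+2\nu')}$. For $c'$ small,
$$E_0(dP_g/dP_0)^2=\exp(\|g\star Y\|_2^2/\varepsilon^2)\le n^{c/2}.$$
The event $\{\|\hat f_n\|_\rho>\|g\|_\rho/2\}$ has probability $O(n^{-c})$ under $P_0$. By the Cauchy--Schwarz inequality its probability under $P_g$ tends to zero. Hence the risk at $g$ is $\gtrsim2^{-js}$.

For Proposition \ref{quenched}, let $2^{j(s+\nu+1/\beta)}\asymp\sqrt n$. With probability bounded away from zero, some $l\in[2^j,2^{j+1})$ has $\xi_l<2^{-j/\beta}$. For such a filter and this $l$, the divergence between $P_g$ and $P_0$ is bounded. The two point bound then gives $R_n(Y)\gtrsim2^{-js}$.

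\subsection{Upper bounds}

The errors may be dominated by rare events, so second moments are too crude. We use instead $\phi(x)=\min(x,x^2)$, $x\ge0$. The function $\phi(\sqrt{\cdot}\,)$ is concave, hence subadditive, and
\begin{equation}\label{phi}
\phi(cx)\le\max(c,c^2)\phi(x),\qquad\phi\Big(\sum_{i=1}^kx_i\Big)\le k\sum_{i=1}^k\phi(x_i).
\end{equation}
The next two lemmas are of a classical type (compare \cite{Klass}).

\begin{lemma}\label{klass}
For independent variables $\chi_i\ge0$ and $t>0$,
$$E\Big(\sum_i\chi_i^2\Big)^{1/2}\ge\frac t4\min\Big(1,\sum_iE\phi(\chi_i/t)\Big).$$
\end{lemma}

\begin{proof}
We may take $t=1$ and a finite family. Let $S=\sum\chi_i^2I\{\chi_i\le1\}$, $A=ES$ and $A'=\sum E\chi_iI\{\chi_i>1\}$. Since $ES^2\le A+A^2$, H\"older's inequality gives $E\sqrt S\ge A/\sqrt{1+A}$. This suffices if $A\ge A'$.

Suppose $A<A'$. If $P(\max\chi_i>1)\ge1/2$, the left side is at least $1/2$. Otherwise, by considering the disjoint events where exactly one $\chi_i$ exceeds $1$, it is at least $A'/2$.
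\end{proof}

\begin{lemma}\label{khin}
Let $U_m\in\mathcal V_m$ be independent centred random vectors and let $2\le k<\infty$. Then, with constants depending only on $k$,
$$E\Big\|\sum_mU_m\Big\|_k^2\lesssim\sum_mE\|U_m\|^2,\qquad E\phi\Big(\Big\|\sum_mU_m\Big\|_k\Big)\lesssim\sum_mE\phi(\|U_m\|).$$
\end{lemma}

\begin{proof}
The convex function equal to $x^2$ on $[0,1]$ and to $2x-1$ beyond lies between $\phi$ and $2\phi$. So in both inequalities we may, by symmetrization, multiply the $U_m$ by independent random signs. Given the $U_m$, Khintchine's inequality and \eqref{flat} bound the second moment of the $L^k$ norm of the sum by $C\sum\|U_m\|^2$. This gives the first claim. The second follows from the concavity and subadditivity of $\phi(\sqrt{\cdot}\,)$.
\end{proof}

\subsubsection{Properties of the estimated wavelet coefficients}

Here we fix a level and work in model \eqref{reduced} conditionally on $B$. Thus $d_m$, $v$ and $\lambda\ge v$ are deterministic. The constants depend only on $\kappa$, $\rho$ and $R$. Let $Z$ be a copy of $Z_m$, and put
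$$a=\|\theta\|_1,\qquad\omega=v\exp(-c_0\lambda^2/v^2),\qquad\delta=a+\sqrt{a\lambda}+\omega,$$
where $c_0=c_0(\kappa,\rho)\in(0,1/8]$ is small enough.

\begin{proposition}\label{level}
Assume $a\le R$.

(i) Let $t>0$ and $\Phi(y)=E\phi(\min(y,Z)/t)$. Then
$$E\phi(\|\hat\theta-\theta\|_r/t)\lesssim\lambda^2/t^2+N\Phi(a/\sqrt N)+e^{-N/4}\Phi(1).$$

(ii) We have $|\hat\theta_k-\theta_k|\le\min(|\theta_k|,2\lambda)+\zeta_k$ for all $k$, where
$$E\|\zeta\|_r\lesssim a+\omega+e^{-N/4}E\min(1,Z).$$
\end{proposition}

We use two elementary facts. First, soft thresholding at $\lambda$ satisfies, for real $y$ and $e$,
\begin{equation}\label{soft}
|\mathrm{soft}_\lambda(y+e)-y|\le\min(|y|,2\lambda)+(|e|-\lambda)_+ .
\end{equation}
This is clear for $|e|\le\lambda$, and follows in general because the map is $1$-Lipschitz. Secondly, call a variable $G$ \emph{subgaussian} if $E\exp(cG^2/v^2)\le2$ for a constant $c=c(\kappa)>0$. Integrating the tail, we then have
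\begin{equation}\label{tail}
E(|G|-\lambda/2)_+^{2r}\lesssim\omega^{2r}.
\end{equation}
This is the inequality that fixes $c_0$.

For $i\ge0$ let $\F_i$ be generated by the variables $(L_m,z_m)I\{L_m>i\}$. Then $x^{(i)}$ is $\F_i$-measurable and $\tau$ is $\F_0$-measurable. Given $\F_i$, the vectors $(L_m,Z_m,z_m,z_m')$ with $L_m\le i$ are independent, and each has its original law conditioned on $L_m\le i$. Write $h=\theta-x$ and $h_m=P_mh$.

\begin{lemma}\label{pilot}
$E\|h\|^2\lesssim\delta^2$.
\end{lemma}

\begin{proof}
We begin with a deterministic bound. Let $0<\mu<1$ and $g\in\mathbb R^N$. Let $A$ and $A'$ index the $\lfloor\mu N\rfloor$ largest coordinates, in absolute value, of $\theta+g$ and of $\theta$. Outside $A'$ we have $|\theta_k|\le a/\mu$, so that $\|\theta I_{A'^c}\|\le a\mu^{-1/2}$. Moreover $\|(\theta+g)I_{A'\setminus A}\|\le\|(\theta+g)I_{A\setminus A'}\|$, which implies
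$$\|\theta I_{A'\setminus A}\|\le\|\theta I_{A'^c}\|+\|gI_A\|+\|gI_{A'}\| .$$
Consequently
\begin{equation}\label{top}
\|\theta-(\theta+g)I_A\|\le2a\mu^{-1/2}+3\max_{|A''|\le\mu N}\|gI_{A''}\| .
\end{equation}

Now let $e_i^2=E\|\theta-x^{(i)}\|^2$. We have $u^{(i)}-\theta=V+Q$ with
$$V=\sum_mw_m^{(i)}d_mz_m,\qquad Q=\sum_m(w_m^{(i)}-1)P_m(\theta-x^{(i)}),$$
and $w_m^{(i)}\le2^{i+1}/\kappa$. Given $\F_i$ the terms of $Q$ are independent and centred. Lemma \ref{khin} gives $E\|Q\|_4^2\lesssim4^ie_i^2$. Given the labels, $V_k$ is centred Gaussian with variance $\lesssim4^iv^2$, so $2^{-i}V_k$ is subgaussian.

By \eqref{soft}, the error $g$ after soft thresholding satisfies
$$|g_k|\le\min(|\theta_k|,2^{i+1}\lambda)+(|V_k|-2^i\lambda)_++|Q_k| .$$
The first term has $L^2$ norm at most $(2^{i+1}a\lambda)^{1/2}$. The second is controlled by \eqref{tail}. For the third, $\|QI_{A''}\|\le\mu^{1/4}\|Q\|_4$ by H\"older's inequality. With $\mu=2^{-8i}$, \eqref{top} gives
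$$e_{i-1}\le C2^{-i}e_i+C2^{4i}\delta,\qquad2\le i\le j+1 .$$
Since $e_{j+1}=\|\theta\|\le2^{j/2}a$, iteration yields $e_1\lesssim\delta\sum_{i\ge2}C^i2^{4i-i(i-1)/2}\lesssim\delta$.
\end{proof}

The next lemma shows that $\tau+\lambda$ dominates the residual, apart from a few components.

\begin{lemma}\label{cutoff}
Let $\mathcal M=\{m:L_m=0\}$. There is an $\F_0$-measurable set $H\subset\mathcal M$ such that
$$\sum_{m\in\mathcal M\setminus H}\|h_m\|^2\le(\tau+\lambda)^2,\qquad E|H|^2\lesssim1,\qquad E\big[(1+|H|)^2(\|h\|+\tau)^2\big]\lesssim\delta^2 .$$
\end{lemma}

\begin{proof}
Condition on $\F_1$. Order the indices with $L_m\le1$ as $m_1,m_2,\dots$ so that $\gamma_i=\|h_{m_i}\|^2$ is nonincreasing. The variables $\chi_i=I\{L_{m_i}=1,\ \langle h_{m_i},z_{m_i}\rangle\ge0\}$ are independent, with means at least $\kappa/8$. When $\chi_i=1$ we have $\|y_{m_i}-P_{m_i}x\|^2\ge\gamma_i$.

Let $K$ be the largest $k$ such that $\chi_1+\dots+\chi_k<\kappa k/16$, with $K=0$ if there is none. Chernoff's bound gives $P(K\ge k\mid\F_1)\le\sum_{i\ge k}e^{-\kappa i/64}$ for $k\ge1$. Hence $E(K^4\mid\F_1)\lesssim1$.

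If $K$ is not the last index, the sequence $\min(\gamma_i,\gamma_{K+1})$ is a nonnegative combination of indicators of intervals $[1,k]$ with $k>K$. Therefore, in all cases,
$$\sum_{i>K}\gamma_i\le\frac{16}\kappa\sum_i\chi_i\gamma_i\le(\tau+\lambda)^2 .$$
We take $H=\{m_1,\dots,m_K\}\cap\mathcal M$, which gives the first two claims.

Finally $\tau\le4\kappa^{-1/2}\|h\|+(G-\lambda)_+$, where $G=4\kappa^{-1/2}(\sum_md_m^2\|z_m\|^2)^{1/2}$ is subgaussian by Jensen's inequality. Since $h$ is $\F_1$-measurable, Lemma \ref{pilot} gives $E(1+K)^2\|h\|^2\lesssim\delta^2$. By \eqref{tail} and the Cauchy--Schwarz inequality, $E(1+K)^2(G-\lambda)_+^2\lesssim\omega^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{level}]
The weights $w_m$ are at most $2/\kappa$. We have $u-\theta=V+Q+Q'$, where
\begin{align*}
V&=\sum_mw_md_mz_m,\\
Q&=\sum_{m\in\mathcal M}\big[w_mZ_mz'_m+(w_m-1)h_mI\{m\notin H\}\big],\\
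Q'&=\sum_{m\in H}(w_m-1)(h_m-\tilde h_m)-\sum_{m\in\mathcal M\setminus H}(w_m-1)\tilde h_m .
\end{align*}
The part of $V_k$ with $m\notin\mathcal M$ is centred Gaussian given the labels. The other part is centred Gaussian given $\F_0$ and the $Z_m$. Both variances are $\lesssim v^2$, so $V_k$ is subgaussian. Given $\F_0$, the terms of $Q$ are independent and centred.

To bound $Q'$, set $J_m=J_m'+J_m''$ with
$$J_m'=(d_m\|z_m\|-\lambda)_+,\qquad J_m''=I\{Z_m\le1\}Z_m(\|z_m'\|-\sqrt N)_+ ,$$
and let $J$, $J'$, $J''$ be the sums over $m$. If $Z_m\le1$, the noise in $y_m$ has norm at most $\lambda+\sqrt NZ_m+J_m$. Hence in that case
$$\|\tilde h_m\|\le(\|h_m\|-\tau-\lambda)_++J_m,\qquad\|h_m-\tilde h_m\|\le2\min(\|h\|,\varrho_m)+J_m .$$
By Lemma \ref{cutoff}, $\|\tilde h_m\|\le J_m$ on $\mathcal M\setminus H$. With \eqref{flat} we obtain
\begin{equation}\label{Qprime}
\|Q'\|_\infty\lesssim\sum_{m\in H}A_m+J,\qquad A_m=|w_m-1|\big(\min(\|h\|,\varrho_m)+\|h\|I\{Z_m>1\}\big).
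\end{equation}

Since $P(\|z_m\|>y)\le e^{-y^2/2}$ and $d_m\le v\le\lambda$,
\begin{equation}\label{J1}
(EJ'^2)^{1/2}\lesssim\sum_md_me^{-\lambda^2/(4d_m^2)}\lesssim\sum_m\frac{d_m^2}\lambda e^{-\lambda^2/(8v^2)}\le\omega .
\end{equation}
The first two moments of $(\|z_m'\|-\sqrt N)_+$ are $O(e^{-N/2})$. So by \eqref{phi},
\begin{equation}\label{J2}
EJ''\lesssim e^{-N/4}E\min(1,Z),\qquad E\phi(J''/t)\lesssim e^{-N/4}\Phi(1).
\end{equation}

\medskip\noindent\textit{Proof of (i).}
Let $\Gamma=\lambda^2/t^2+N\Phi(a/\sqrt N)$. We have $\|\hat\theta-u\|_\infty\le\lambda$ and $E\|V\|_r^2\lesssim\lambda^2$. In view of \eqref{Qprime}--\eqref{J2}, it suffices to bound the contributions of $Q$ and of $\sum_HA_m$ by a multiple of $\Gamma$.

Put $\Upsilon=1+(\|h\|+\tau)/(a+\lambda)$, which is $\F_0$-measurable. Since $\delta\lesssim a+\lambda$, Lemma \ref{cutoff} gives
\begin{equation}\label{ups}
E(1+|H|)^2\Upsilon^2\lesssim1 .
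\end{equation}
By \eqref{phi}, $N\Phi(\tau/\sqrt N)\lesssim\Upsilon^2\Gamma$. As $P(L_m=0)\ge1/2$, the law of $Z_m$ given $L_m=0$ is at most twice the law of $Z$. Thus $\bar F=1-F(\tau)$ satisfies $\bar F\phi(\tau/(t\sqrt N))\le2\Phi(\tau/\sqrt N)$, and so
\begin{equation}\label{key}
\bar FN\phi\Big(\frac{\tau+\lambda}{t\sqrt N}\Big)\lesssim\Upsilon^2\Gamma .
\end{equation}
For $m\in\mathcal M$, given $\F_0$, the variable $|w_m-1|$ equals $1$ with probability $\bar F$ and is at most $2\bar F/\kappa$ otherwise. Hence for any $\F_0$-measurable $y\ge0$,
\begin{equation}\label{weights}
E\big(\phi(|w_m-1|y)\mid\F_0\big)\lesssim\bar F\phi(y).
\end{equation}

Lemma \ref{khin} and \eqref{weights} now give
$$E\big(\phi(\|Q\|_r/t)\mid\F_0\big)\lesssim N\Phi(\tau/\sqrt N)+\bar F\sum_{m\in\mathcal M\setminus H}\phi(\|h_m\|/t).$$
By Lemma \ref{cutoff} and the concavity of $\phi(\sqrt{\cdot}\,)$, the last sum is at most $N\phi((\tau+\lambda)/(t\sqrt N))$. By \eqref{key}, the right side is therefore $\lesssim\Upsilon^2\Gamma$.

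Next, $\|h\|\le\Upsilon(a+\lambda)$ and $aI\{Z_m>1\}\le(1+R)\min(a,\sqrt NZ_m)$. Thus
$$A_m\lesssim|w_m-1|(\tau+\lambda)+\Upsilon\big(\lambda+\min(a,\sqrt NZ_m)\big).$$
Using $\phi(y)\le N\phi(y/\sqrt N)$ together with \eqref{key} and \eqref{weights}, we get $E(\phi(A_m/t)\mid\F_0)\lesssim\Upsilon^2\Gamma$ for $m\in H$. By \eqref{phi},
$$E\Big(\phi\Big(\sum_{m\in H}A_m/t\Big)\,\Big|\,\F_0\Big)\lesssim|H|^2\Upsilon^2\Gamma .$$
Taking expectations and using \eqref{ups} proves (i).

\medskip\noindent\textit{Proof of (ii).}
By \eqref{Qprime}, $|u_k-\theta_k|\le|V_k|+G_k+CJ$, where $G_k=|Q_k|+C|H|\,\|h\|$. Since $w_mZ_m\lesssim\tau/\sqrt N$, Lemma \ref{khin} gives $E(\|Q\|_{2r}^2\mid\F_0)\lesssim\tau^2+\|h\|^2$. So $E\|G\|_{2r}^2\lesssim\delta^2$ by Lemma \ref{cutoff}. By \eqref{soft} we can take
$$\zeta_k=(|V_k|-\lambda/2)_++\min(G_k,G_k^2/\lambda)+CJ .$$
The first and last terms are controlled by \eqref{tail}, \eqref{J1} and \eqref{J2}. The middle one has expected $L^r$ norm $\lesssim\min(\delta,\delta^2/\lambda)$. If $a>\lambda$ then $\delta\le3a$. If $a\le\lambda$ then $\delta^2/\lambda\lesssim a+\omega$.
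\end{proof}

\subsubsection{Proof of the sharp rates}

Expectations are again taken over all variables, including $B$. Let $\mu_j=\sqrt{1+(j-j_0)_+}$. In this section $j_1\ge j_0$ is any integer such that
\begin{equation}\label{balance}
\bar r:=2^{-j_1s}\asymp n^{-1/2}2^{\nu'j_1}\mu_{j_1}.
\end{equation}
We prove that, uniformly over $f\in M$,
\begin{equation}\label{goal}
E_f\|\hat f_n^{\,j_0}-f\|_\rho\lesssim\bar r+c_n+D_n+D_n^0 .
\end{equation}
Theorem 2 follows by taking $j_1=j_0$, for which $\bar r\asymp r_n$.

Put $b_j=2^{js}\|\theta_j\|_p/R$. Then $\|b\|_{\ell_q}\le1$ and $a_j=\|\theta_j\|_1\le Rb_j2^{-js}$. By $C_{up}(T)$ and the definition of $d_m$,
\begin{equation}\label{vj}
v_j\gtrsim n^{-1/2}2^{\nu'j},\qquad(Ev_j^r)^{1/r}\lesssim n^{-1/2}2^{\nu'j}.
\end{equation}
The estimate of $f_0$ has risk $\lesssim D_n^0$. By \eqref{LP} we can treat the levels $j\le j_1$ and $j>j_1$ separately.

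\bigskip\noindent\textit{Levels $j\le j_1$.}
By Minkowski's inequality they contribute at most a multiple of $ES$, where $S^2=\sum_{j\le j_1}\|\hat\theta_j-\theta_j\|_r^2$. Take $t=5D_n+\bar r$ in Proposition \ref{level}(i). At level $j$,
$$\Phi_j(y)\lesssim E\phi\big(\min(y,n^{-1/2}2^{\nu j}T)/t\big).$$
Since $t>4D_n$, Lemma \ref{klass} and the definition of $D_n$ give $\sum_j2^j\Phi_j(a_j2^{-j/2})\lesssim1$. The choice $b=(1,0,\dots)$ in that definition shows that
\begin{equation}\label{first}
E\min(1,n^{-1/2}2^{\nu j}T)\le2^{\nu j}D_n .
\end{equation}
Hence $\sum_je^{-2^j/4}\Phi_j(1)\lesssim1$. Lastly $\sum_{j\le j_1}E\lambda_j^2\lesssim\bar r^2$ by \eqref{balance} and \eqref{vj}. Subadditivity now gives
$$E\phi(S/t)\le\sum_{j\le j_1}E\phi(\|\hat\theta_j-\theta_j\|_r/t)\lesssim1 .$$
As $y\le1+\phi(y)$, we conclude that $ES\lesssim D_n+\bar r$.

\bigskip\noindent\textit{Levels $j>j_1$.}
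We use Proposition \ref{level}(ii), and we require $c_0\eta^2\ge\nu'$. Then by \eqref{vj} and \eqref{first},
$$\sum_{j>j_1}E\|\zeta_j\|_r\lesssim2^{-j_1s}+n^{-1/2}2^{\nu'j_0}+D_n\lesssim\bar r+D_n .$$
At the levels with $2^j>n$ the error is $|\theta_{j,k}|$, and $|\theta_{j,k}|\le R\lesssim\lambda_j$ by \eqref{vj}. So it remains to bound the expectation of
$$\Xi=\Big\|\sum_{j>j_1}\min(|\theta_j|,\lambda_j)\Big\|_\rho .$$
If $\rho\le p$ then $\Xi\le\sum_{j>j_1}\|\theta_j\|_p\lesssim\bar r$. Let $\rho>p$. Then
\begin{equation}\label{onelevel}
E\|\min(|\theta_j|,\lambda_j)\|_\rho^\rho\le\|\theta_j\|_p^p\,E\lambda_j^{\rho-p}\lesssim b_j^p\,2^{-j\Delta}(\mu_j^2/n)^{(\rho-p)/2}.
\end{equation}

In the regular case we sum the $\rho$-th roots, using $\mu_j\le\mu_{j_1}\sqrt{1+j-j_1}$. By \eqref{balance} this gives $E\Xi\lesssim\bar r$.

In the other two cases, the levels $j>j_2$ contribute at most $\sum_{j>j_2}2^{j(1/p-1/\rho)}\|\theta_j\|_p\lesssim s_n$. For $j\le j_2$ we have $\mu_j^2\lesssim\log n$. In the sparse case the $\rho$-th roots of \eqref{onelevel} then sum to at most a multiple of
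$$2^{-j_2\Delta/\rho}(\log n/n)^{(\rho-p)/(2\rho)}\asymp s_n .$$

In the critical case the triangle inequality over the levels is not sharp, and we argue pointwise. Let $\bar\lambda_j=\sum_{i\le j}2^{(j-i)/4}\lambda_i$. Then $\bar\lambda_j\ge\lambda_j$ and $\bar\lambda_{j+1}\ge2^{1/4}\bar\lambda_j$. Since $\nu'>1/4$, we also have $(E\bar\lambda_j^r)^{1/r}\lesssim2^{\nu'j}\sqrt{\log n/n}$ for $j\le j_2$. For numbers $y_j\ge0$ with $\max_jy_j^p\bar\lambda_j^{\rho-p}=A^\rho$, summing two geometric series gives
$$\sum_j\min(y_j,\bar\lambda_j)\le\sum_j\min\big(A(A/\bar\lambda_j)^{(\rho-p)/p},\bar\lambda_j\big)\lesssim A .$$
We apply this at each point of $[0,1]$, bound the maximum by the sum, and integrate:
$$E\Big\|\sum_{j\le j_2}\min(|\theta_j|,\lambda_j)\Big\|_\rho^\rho\lesssim\sum_{j\le j_2}\|\theta_j\|_p^p\,E\bar\lambda_j^{\rho-p}\lesssim s_n^\rho\sum_{j\le j_2}b_j^p\lesssim s_n^\rho(\log n)^{(1-p/q)_+}.$$
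This completes the proof of \eqref{goal}.

\subsubsection{Proof of the rates of the adaptive estimator}

For $j_0=0$, condition \eqref{balance} holds with $2^{j_1}\asymp(n/\log n)^{1/(2s+2\nu')}$. So \eqref{goal} applies with $\bar r\asymp(\log n/n)^{s/(2s+2\nu')}$. The inequality $\Delta\le0$ is equivalent to
$$\frac{s-1/p+1/\rho}{s+\nu'-1/p}\le\frac s{s+\nu'} .$$
Hence $\bar r\lesssim s_n\le c_n$ in the critical and sparse cases, and Theorem 3 follows.

\subsection{Proof of Proposition \ref{phases}}

We return to $2^{j_1(s+\nu')}\asymp\sqrt n$. Let $\chi_l=\min(b_j2^{-j(s+1/2)},n^{-1/2}2^{\nu j}T_l)$ for $2^j\le l<2^{j+1}$, and put
$$\gamma=\frac{1+\beta(s+\nu')}{s+1/2}>\beta .$$
The values $\beta_0$ and $\beta_1$ correspond to $\gamma=1$ and $\gamma=2$. Define $j_3$ by $2^{j_3(s+1/2)\gamma}\asymp n^{\beta/2}$. Then $2^{-j_3(s+1/2)}$ has the order of the third rate in the statement.

\medskip\noindent\textit{Upper bounds.}
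We use only $P(T>x)\lesssim x^{-\beta}$, so in the first case we may decrease $\beta$ and assume $\beta<2$. For $k>\beta$, integration of the tail gives
$$\sum_{2^j\le l<2^{j+1}}E\chi_l^k\lesssim n^{-\beta/2}b_j^{k-\beta}2^{j(s+1/2)(\gamma-k)} .$$
For $1\le k\le2$ we have $E(\sum\chi_l^2)^{1/2}\le(\sum E\chi_l^k)^{1/k}$ over any set of indices. The levels $j>j_1$ always contribute $O(r_n)$, and $r_n$ is at most each of the stated rates.

On the levels $j\le j_1$ we take $k=2$ if $\gamma\ge2$, and $k=1$ if $\gamma\le1$. The sum over $j$ is geometric unless $\gamma=k$, and in that case $\sum_{j\le j_1}b_j^{k-\beta}\lesssim(\log n)^{(1-(k-\beta)/q)_+}$. If $1<\gamma<2$, we take $k=2$ for $j>j_3$ and any $k\in(\max(1,\beta),\gamma)$ for $j\le j_3$. Both parts are then $O(2^{-j_3(s+1/2)})$.

\medskip\noindent\textit{Lower bounds.}
Let $t$ be the stated rate. By Lemma \ref{klass} it suffices to find $b$ such that $\sum_lE\phi(\chi_l/t)\gtrsim1$. If $b_j2^{-j(s+\nu')}\gtrsim n^{-1/2}$, we keep only the event $\chi_l=b_j2^{-j(s+1/2)}$ and obtain
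$$\sum_{2^j\le l<2^{j+1}}E\phi(\chi_l/t)\gtrsim n^{-\beta/2}b_j^{-\beta}2^{j(s+1/2)\gamma}\,\phi\big(b_j2^{-j(s+1/2)}/t\big).$$
We take $b_j=|\mathcal J|^{-1/q}I\{j\in\mathcal J\}$, where $\mathcal J$ is
\begin{itemize}
\item $\{j_1\}$ if $\gamma>2$, or if $\gamma=2$ and $q\le2-\beta$;
\item the middle third of $[j_3,j_1]$ if $\gamma=2$ and $q>2-\beta$;
\item $\{j_3\}$ if $1<\gamma<2$;
\item the set of integers in $[0,j_3/2]$ if $\gamma=1$;
\item $\{0\}$ if $\gamma<1$.
\end{itemize}
The argument of $\phi$ is $\lesssim1$ in the first three cases and $\gtrsim1$ in the last three. In each case the sum of the right side over $\mathcal J$ is of order $1$, which ends the proof.

\end{document}
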